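\documentclass[preprint,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\Pn}{\mathbb{P}_n}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Large Sample Properties of SIMEX Estimators for the Cure Survival Model with Left-Truncated and Right-Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we revisit the simulation-extrapolation estimators that Chen (2018) proposed for the transformation cure model with left-truncation and covariate measurement error. We give a short, self-contained proof of their consistency and asymptotic normality. Once the estimating equations are integrated in closed form, one bound for a Volterra operator gives existence, the rate of convergence and the linear expansion, and no martingale is needed. Examples show that the original theorem is false under its printed conditions alone. We therefore prove its four conclusions under explicit additional conditions, which allow both the proportional hazards and the proportional odds models.
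\end{abstract}

\end{frontmatter}

\section{Introduction} \label{Intro}

\subsection{Literature Review}

This paper concerns survival data in which some subjects are cured, the sample is \textit{left-truncated}, and the covariates carry \textit{measurement error}. For right-censored data with exact covariates, \citet{CJY2002} introduced recursive estimating equations for the transformation model. \citet{Lu2004} added a cure fraction, and \citet{Chen2017} allowed for left-truncation.

A general remedy for measurement error is the simulation-extrapolation (SIMEX) method of \citet{Cook1994}. Its asymptotic theory goes back to \citet{Carroll1996}, who linearized the estimator at each noise level and then applied the delta method. \citet{Bertrand2017} and \citet{Musta2021} developed such a theory for the promotion time and the mixture cure models, respectively.

\citet{Chen2018} combined the three features. Theorem 2.1 of that paper (we refer throughout to the arXiv version) asserts consistency and asymptotic normality of the SIMEX estimators of the regression parameters and of the transformation. Its proof follows the derivations of \citet{Lu2004} and treats the residual process as a martingale. With noisy covariates, however, the working model is in general misspecified, and the martingale property is lost.

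We replace that argument by a simpler one. The compensator is the integral of an exact differential, so the residual involves the transformation only through its values at two times. The estimating equations are then averages of smooth functions of finitely many numbers, and a single expansion gives all four parts of the theorem. The closest precedent is \citet{Dabrowska2006}, who analyzed a related recursion, for untruncated data with bounded covariates, through a Volterra equation that is meaningful outside the model. We also borrow the usual scheme for Z-estimators \citep[Section 3.3]{VW1996}, the use of Helly's theorem for consistency \citep{Murphy1994}, and the treatment of extrapolation in \citet{Carroll1996}.

We do not prove the theorem under its printed conditions alone, because in that form it is false (Section~\ref{Examples}). We keep the estimators and the four conclusions, and we list every added condition.

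\subsection{Notation and Models}

Let $G(y)=e^y/(1+e^y)$ and $\bar G=1-G$. A subject with covariates $X^\ast\in\mathbb{R}^p$ and $Z^\ast\in\mathbb{R}^q$ is uncured with probability $G(Z^{\ast\top}\gamma_0)$, and then fails at a time $T^\ast$ satisfying
\[
H_0(T^\ast)=-X^{\ast\top}\beta_0+\epsilon .
\]
Here $H_0$ is an unknown continuous increasing function. The error $\epsilon$ is independent of the covariates and the cure status, and has known hazard $\lambda$ and cumulative hazard $\Lambda$. Write $\theta=(\beta^\top,\gamma^\top)^\top\in\Theta$, with true value $\theta_0$.

Put $\widetilde T=T^\ast$ for an uncured subject and $\widetilde T=\infty$ for a cured one. A subject is recruited only if $\widetilde T$ is at least the truncation time $A^\ast$, and $(T,A,X,Z)$ denotes $(\widetilde T,A^\ast,X^\ast,Z^\ast)$ for a recruited subject. With a residual censoring time $C$, we observe $A$, $Z$ and
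\[
Y=T\wedge(A+C),\qquad \delta=I(T\le A+C),\qquad W=X+\eta,
\]
where $\eta\sim N(0,\Sigma_\eta)$ is independent of the other variables and $\Sigma_\eta$ is known. Let $N(t)=\delta I(Y\le t)$.

Let $(\sigma,\tau]$ be a fixed interval that contains the observed failure times. Candidate transformations $H$ equal $-\infty$ up to $\sigma$ and are constant after $\tau$. Moving $A$ and $Y$ to the nearest points of $[\sigma,\tau]$ then changes no equation below, so we assume $\sigma\le A\le Y\le\tau$.

It is convenient to put $H$ on a compact scale. Let $h:[0,1]\to[-\infty,\infty]$ be the inverse of $\Lambda/(1+\Lambda)$, and write $H=h\circ u$ with $u$ in
\[
\mathcal U=\{u:[\sigma,\tau]\to[0,1]\ :\ u\text{ is nondecreasing and }u(\sigma)=0\}.
\]
Finally, $\Pn$ is the average over the $n$ subjects, $P$ is the corresponding expectation, and $\|\cdot\|$ is the supremum norm.

\subsection{Organization of This Paper}

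Section~\ref{Main} describes the estimators and states the theorem. Section~\ref{Examples} shows why conditions have to be added, and Section~\ref{Discussion} discusses the scope of the result. The conditions are collected in \ref{RC}, and the proof is in \ref{pf}.

\section{Main Results} \label{Main}

\subsection{Corrected Estimating Equations}

The procedure of \citet{Chen2018} has four stages.

\begin{description}
\item[Stage 1] Simulation\\
Fix an integer $B\ge1$ and a finite grid $\mathcal Z\subset[0,\infty)$. Attach to each subject independent $N(0,\Sigma_\eta)$ vectors $\eta_1,\dots,\eta_B$, which we regard as part of the observation. For $b\le B$ and $\zeta\in\mathcal Z$, put $V=W+\sqrt\zeta\,\eta_b$. We usually suppress $(b,\zeta)$. Expectations involving a single $V$ do not depend on $b$.

\item[Stage 2] Estimation\\
For $x\in[0,1]$, define
\[
g(x,\theta)=G\big(\Lambda\{h(x)+V^\top\beta\}-Z^\top\gamma\big),\qquad \ell=\log g .
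\]
The residual is $N(t)-\int_\sigma^t I(A\le r\le Y)\,d\ell(u(r),\theta)$. When $u$ is right-continuous and does not jump at $A$, it equals
\begin{equation} \label{M}
M(t;\theta,u)=N(t)-\ell(u(t\wedge Y),\theta)+\ell(u(t\wedge A),\theta),
\end{equation}
and we take (\ref{M}) as the definition for every $u\in\mathcal U$. The estimating equations are
\begin{equation} \label{EE}
\Pn M(t;\theta,u)=0\quad(\sigma\le t\le\tau),\qquad \Pn\psi(\theta,u)=0,
\end{equation}
where $\psi$ stacks $\psi_1=VM(\tau;\theta,u)$ and an estimating function $\psi_2$ for $\gamma$. The original text admits three readings of $\psi_2$, and we treat them together:
\begin{align*}
\text{(a)}\quad&V\big\{\delta+(1-\delta)\bar G\big(\Lambda\{H(Y)+V^\top\beta\}-G(Z^\top\gamma)\big)\big\},\\
\text{(b)}\quad&Z\big\{g(0,\theta)-(1-\delta)g(u(Y),\theta)\big\},\\
\text{(c)}\quad&Z\big\{g(u(A),\theta)-(1-\delta)g(u(Y),\theta)\big\}.
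\end{align*}
Version (a) is Equation (12) of \citet{Chen2018} as printed, with $Y$ for the unobserved $T$; it needs $p=q$. Version (b) is a rearrangement of the function of \citet{Lu2004} on which that equation is modeled. Version (c) equals $\int Zg\,dM$ for continuous $u$, which is the form used in the original proof.

For fixed $\theta$, the first equation in (\ref{EE}) is solved among right-continuous step functions that jump only at observed failure times. Almost surely these times are distinct and differ from all entry times. The equation then says that, at each failure time $t$,
\begin{equation} \label{rec}
\sum_{i=1}^n I(A_i<t\le Y_i)\big\{\ell_i(u(t),\theta)-\ell_i(u(t-),\theta)\big\}=1 .
\end{equation}
Since $\ell$ is strictly increasing in $x$, there is at most one solution $\widehat u_\theta$. Let $\widehat\theta(b,\zeta)$ be any root in $\Theta$ of $\Pn\psi(\theta,\widehat u_\theta)=0$, and put $\widehat\theta(\zeta)=B^{-1}\sum_b\widehat\theta(b,\zeta)$.

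\item[Stage 3] Extrapolation\\
Fit a function $\varphi(\zeta,\Gamma)$ to $\{\widehat\theta(\zeta):\zeta\in\mathcal Z\}$ by least squares. With $\widehat\Gamma$ the fitted parameter, put $\widehat\theta_{SIMEX}=\varphi(-1,\widehat\Gamma)$.

\item[Stage 4] Estimation of $H(\cdot)$\\
Solve (\ref{rec}) up to time $t$ with $\theta=\widehat\theta_{SIMEX}$, and let $\widehat H(t;b,\zeta)=h(\widehat u_\theta(t))$. Average over $b$ and fit a function $\varphi_H(\zeta,\Gamma_H)$ by least squares. Its fitted value at $\zeta=-1$ is $\widehat H_{SIMEX}(t)$.
\end{description}

\subsection{Theoretical Results}

We need the four partial derivatives of the population version of (\ref{EE}) at a point $(\theta_\ast,u_\ast)$. A subscript $\ast$ on $M$ or $\psi$ means evaluation there. Let $\ell_x=\partial\ell/\partial x$, and let $\psi_A$ and $\psi_Y$ be the derivatives of $\psi$ with respect to the numbers $u(A)$ and $u(Y)$ at that point. For bounded Borel functions $d$ on $[\sigma,\tau]$ with $d(\sigma)=0$, define
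\begin{gather*}
m(t)=P\,\partial_\theta M_\ast(t),\qquad \mathcal J=P\,\partial_\theta\psi_\ast,\qquad \mathcal Ld=P\{\psi_A\,d(A)+\psi_Y\,d(Y)\},\\
(\mathcal Kd)(t)=P\big\{\ell_x(u_\ast(t\wedge Y),\theta_\ast)\,d(t\wedge Y)-\ell_x(u_\ast(t\wedge A),\theta_\ast)\,d(t\wedge A)\big\}.
\end{gather*}
Lemma~\ref{L2} shows that $\mathcal K$ is invertible wherever we use it. Put
\begin{equation} \label{AB}
\mathcal A=-\mathcal J-\mathcal L\mathcal K^{-1}m,\qquad \mathcal B=\psi_\ast+\mathcal L\mathcal K^{-1}M_\ast .
\end{equation}
A dot denotes the derivative with respect to the extrapolation parameter. Let $J=[t_0,t_1]\subset(\sigma,\tau]$ be an interval on which $H_0$ is finite.

\begin{theorem} \label{Thm}
Let $\psi_2$ be any of (a), (b), (c), and assume the conditions in \ref{RC}. Then $\widehat\theta_{SIMEX}$ and $\{\widehat H_{SIMEX}(t):t\in J\}$ exist with probability tending to one, and as $n\to\infty$:
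\begin{itemize}
\item[(1)] $\widehat\theta_{SIMEX}\stackrel{p}{\longrightarrow}\theta_0$;
\item[(2)] $\sup_{t\in J}|\widehat H_{SIMEX}(t)-H_0(t)|\stackrel{p}{\longrightarrow}0$;
\item[(3)] $\sqrt n(\widehat\theta_{SIMEX}-\theta_0)\stackrel{d}{\longrightarrow}N\big(0,\ \dot\varphi(-1,\Gamma)\,\mathcal Q\,\dot\varphi(-1,\Gamma)^\top\big)$;
\item[(4)] $\sqrt n(\widehat H_{SIMEX}-H_0)$ converges weakly in $\ell^\infty(J)$ to a centered Gaussian process with covariance $P\{\mathcal H(t)\mathcal H(s)\}$.
\end{itemize}
The matrix $\mathcal Q$ and the function $\mathcal H$ are given in (\ref{Q}) and (\ref{Hinf}).
\end{theorem}

The original statement has $\beta_0$ for $\theta_0$, and the random $\widehat\Gamma$ inside the limit law; we read both as misprints. Our $\mathcal Q$ and $\mathcal H$ have the same structure as the original ones. Their ingredients are evaluated at the limits of the estimators at noise level $\zeta$, since these limits in general differ from $(\theta_0,H_0)$.

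\section{Counterexamples} \label{Examples}

\subsection{Setup}

Let $X^\ast$ and $Z^\ast$ be independent and uniform on $[1,2]$. Take $\Lambda(y)=e^y$, $H_0(t)=\log\{t/(1-t)\}$ on $(0,1)$, $\theta_0=(1,1)^\top$ and $\Theta=[0,2]^2$. Let $C=1/2$ and $\sigma=0$, and let $A^\ast$ be independent of all other variables. Conditions (C1)--(C6) of \citet{Chen2018} hold. The only other printed condition is that $\varphi$ is ``true'' and differentiable. We take $\Sigma_\eta=0$, so that nothing depends on $\zeta$. A constant $\varphi$ is then exact, and $\widehat\theta_{SIMEX}$ is the root found in Stage 2.

Write $H_0=h\circ u_0$ and $g_t=g(u_0(t),\theta_0)$. Given $(A,C,X,Z)$, the survival function of $T$ is $g_A/g_t$ for $t\ge A$. For such $t$, with $r=t\wedge(A+C)$, we have conditionally
\begin{gather*}
E(\log g_{t\wedge Y}-\log g_A)=\int_A^r\frac{g_A}{g_s}\,d\log g_s=1-\frac{g_A}{g_r}=EN(t),\\
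E\{(1-\delta)g_Y\}=g_A .
\end{gather*}
Thus $M$, $\psi_1$ and version (c) have mean zero at $(\theta_0,u_0)$. This calculation does not use the particular choice of distributions.

\subsection{Results}

\emph{Parts (2) and (4) fail without a condition on the risk set.} Take $A^\ast=1/2$ and $\tau=1$. Replacing $H_0$ by $2H_0$ on $(0,1/2)$ gives a second model with the same $\theta_0$ and the same law of the data. No estimator is consistent for $H_0(1/4)$ in both models. The two laws also coincide for every other $\Sigma_\eta$.

\emph{Parts (1) and (3) fail for versions (a) and (b) if ``true'' only means that $\varphi$ has the correct dependence on $\zeta$.} Let $A^\ast$ be $0$ or $1/4$ with equal probabilities, so that follow-up ends at $\tau=3/4$. In version (a) all summands are nonnegative, and those of the failures are positive. Hence there is no root once a failure has been observed. In version (b),
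\[
P\psi_2(\theta_0,u_0)=-P\{Z(g_A-g_0)\}<0 .
\]
Lemma~\ref{L2} applies at $(\theta_0,u_0)$. It shows that $\Pn\psi_2(\theta_n,\widehat u_{\theta_n})$ tends in probability to this negative number whenever $\theta_n\stackrel{p}{\to}\theta_0$. Therefore no sequence of roots is consistent.

For this reason, our (C7) states explicitly that the extrapolation ends at $\theta_0$, as the original proof also presumes. Under truncation, this requirement is natural only for version (c).

\section{Discussion} \label{Discussion}

In this article, the whole asymptotic analysis rests on the closed form (\ref{M}) and on the bound (\ref{inv}). The proof needs no martingale, no explicit solution of an integral equation, and no limit theorem for the derivative of $\widehat H$ with respect to $\theta$. It also establishes the existence of the estimators and the tightness required in part (4), which the original proof does not address.

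The added conditions concern operations that the original proof performs without comment. That proof passes to the limit of the roots, inverts $\mathcal A$ and the least squares matrices, differentiates $\log\lambda$, and divides by a weighted at-risk probability. Our conditions justify these operations, but we do not claim that they are the weakest possible, and three cases remain outside the theorem. First, (C8) excludes normal errors. Second, (C9) excludes an at-risk probability that vanishes at $\sigma$; this happens in the simulation design of \citet{Chen2018}, which also violates (C2) and (C4). Third, (C10) excludes a limiting transformation that is infinite at $\tau$. Since $\ell$ is bounded, (\ref{rec}) need not be solvable in that case.

\appendix

\section{Regularity Conditions} \label{RC}

\begin{itemize}
\item[(C1)] $\Theta$ is compact and contains $\theta_0$ in its interior.
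\item[(C2)] The observed failure times lie almost surely in the bounded interval $(\sigma,\tau]$.
\item[(C3)] The subjects are independent and identically distributed.
\item[(C4)] $X$ and $Z$ are bounded.
\item[(C5)] Failure and truncation times are independent given the covariates, before recruitment.
\item[(C6)] Failure and censoring times are independent given the covariates.
\item[(C7)] The extrapolation functions are true and regular, in the following sense.
\begin{itemize}
\item[(i)] For some $\Gamma$, we have $\varphi(-1,\Gamma)=\theta_0$ and $\varphi(\zeta,\Gamma)=\theta_\zeta$ on $\mathcal Z$, with $\theta_\zeta$ as in (C10).
\item[(ii)] For each $\zeta\in\mathcal Z$, some $u^0_\zeta\in\mathcal U$ satisfies $PM(t;\theta_0,u^0_\zeta)=0$ for $t\le t_1$. For $t\in J$ there are parameters $\Gamma_H(t)$, lying in a compact subset of their domain, such that $\varphi_H(-1,\Gamma_H(t))=H_0(t)$ and $\varphi_H(\zeta,\Gamma_H(t))=h(u^0_\zeta(t))\in\mathbb R$ on $\mathcal Z$.
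\item[(iii)] The function $\varphi$ is continuously differentiable in its parameter on an open Euclidean domain. The stacked map $\varphi(\mathcal Z,\cdot)=(\varphi(\zeta,\cdot))_{\zeta\in\mathcal Z}$ is one-to-one, has a continuous inverse, and has a Jacobian of full column rank. The same holds for $\varphi_H$.
\end{itemize}
\item[(C8)] $\lambda$ is positive and differentiable on $\mathbb R$, and $(\log\lambda)'$ is bounded and has a limit at $-\infty$.
\item[(C9)] $r_0=\inf_{\sigma<t\le\tau}P(A<t\le Y)>0$.
\item[(C10)] For each $\zeta\in\mathcal Z$, the equations (\ref{EE}) with $P$ in place of $\Pn$ have exactly one solution $(\theta_\zeta,u_\zeta)$ in $\Theta\times\mathcal U$. Moreover, $\theta_\zeta$ is interior to $\Theta$, $u_\zeta(\tau)<1$, and $\mathcal A$ is nonsingular at this solution.
\end{itemize}

Conditions (C1)--(C6) are those of \citet{Chen2018}, except that $\tau$ may also be an earlier end of follow-up. Condition (C7) is our precise form of the condition with the same label there. Its part (iii) holds for polynomials of degree less than the number of grid points, and its requirements on $\varphi_H$ are needed only for parts (2) and (4). Conditions (C8)--(C10) are additional. In (C8), $(\log\lambda)'$ equals $1$ for proportional hazards and $\bar G$ for proportional odds.

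\section{Proof of Theorem~\ref{Thm}} \label{pf}
\setcounter{equation}{0}
\renewcommand\theequation{B.\arabic{equation}}

Besides Helly's selection theorem and Brouwer's fixed point theorem, we use two textbook facts.
\begin{itemize}
\item[(E1)] There is a constant $K$ such that, for every probability measure $Q$ on $\mathbb R$ and $0<\varepsilon<1$, the monotone functions into $[0,1]$ are covered by $\exp(K/\varepsilon)$ brackets of $L_2(Q)$-size $\varepsilon$ \citep[Theorem 2.7.5]{VW1996}.
\item[(E2)] A class of measurable functions whose $L_2(P)$ bracketing numbers satisfy $\int_0^1\{\log N_{[\,]}(\varepsilon)\}^{1/2}d\varepsilon<\infty$ is Donsker \citep[Theorem 19.5]{V1998}. That is, $\sqrt n(\Pn-P)$, indexed by the class, converges weakly in the supremum norm to a tight Gaussian process. In particular, it is uniformly $O_p(1)$ and asymptotically $L_2(P)$-equicontinuous.
\end{itemize}
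Below, $K$ is a generic constant, remainders are uniform in all free variables, and outer probability is used where necessary. The two lemmas concern a fixed $(b,\zeta)$ and use neither (C7) nor (C10).

\begin{lemma} \label{L1}
The functions $M(t;\theta,u)$ and the components of $\psi(\theta,u)$, with $t\in[\sigma,\tau]$ and $(\theta,u)\in\Theta\times\mathcal U$, form a Donsker class. Fix $(\theta_\ast,u_\ast)$ and let $\rho_n\to0$. On the set where $\Delta=|\theta-\theta_\ast|+\|u-u_\ast\|\le\rho_n$,
\begin{align}
\Pn M(\cdot\,;\theta,u)&=\Pn M_\ast+m\,(\theta-\theta_\ast)-\mathcal K(u-u_\ast)+o_p(n^{-1/2}+\Delta),\label{linM}\\
\Pn\psi(\theta,u)&=\Pn\psi_\ast+\mathcal J(\theta-\theta_\ast)+\mathcal L(u-u_\ast)+o_p(n^{-1/2}+\Delta).\label{linpsi}
\end{align}
\end{lemma}

\noindent\underline{Proof of Lemma~\ref{L1}}:\\
\emph{Smoothness.} Let $\kappa=\sup|(\log\lambda)'|$. Then $e^{-\kappa|v|}\le\lambda(y+v)/\lambda(y)\le e^{\kappa|v|}$. By integration, $\Lambda(y+v)/\Lambda(y)$ obeys the same bounds, and $\lambda\le e^\kappa\Lambda$. For $0<x<1$, write $y=h(x)$ and $\Lambda_v=\Lambda(y+v)$. The gradient of $(x,v,z)\mapsto G(\Lambda_v-z)$ is
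\[
G'(\Lambda_v-z)\left(\frac{\lambda(y+v)}{\lambda(y)}\{1+\Lambda(y)\}^2,\ \ \lambda(y+v),\ \ -1\right).
\]
Since $G'(a)\le e^{-a}$, each entry has modulus at most $e^{\kappa+z+3\kappa|v|}(1+\Lambda_v)^2e^{-\Lambda_v}$. The gradient therefore tends to $0$ as $x\to1$. As $x\to0$ it tends to $G'(-z)(e^{\kappa_0v},0,-1)$, where $\kappa_0$ is the limit in (C8). Both limits are locally uniform in $(v,z)$, so the function is continuously differentiable on $[0,1]\times\mathbb R^2$. It is at least $G(-z)$, and its derivative in $x$ is positive for $x<1$.

Consequently, $M(t)-N(t)$ and each component of $\psi$ (for which $t=\tau$) can be written as
\[
f\big(\theta,u(t\wedge A),u(t\wedge Y)\big),
\]
with a random, continuously differentiable $f$ that does not depend on $t$. For $\theta$ in a closed ball containing $\Theta$, both $f$ and its gradient are bounded by $L=Ke^{K|V|}$. Since $V$ is a bounded vector plus a Gaussian one, $PL^2<\infty$.

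\emph{Donsker property.} The map $r\mapsto u(t\wedge r)$ is monotone. Enclose it in a bracket $[a_1,a_2]$ from (E1), with values in $[0,1]$, taking $Q$ proportional to $P[L^2\{I(A\in\cdot)+I(Y\in\cdot)\}]$. Approximate $\theta$ by a point $\theta'$ of an $\varepsilon$-net. Then $f$ differs from $f(\theta',a_1(A),a_1(Y))$ by at most
\[
L\{\varepsilon+(a_2-a_1)(A)+(a_2-a_1)(Y)\},
\]
which has $L_2(P)$-norm $O(\varepsilon)$. The functions $N(t)=\delta I(Y\le t)$ are also bracketed by means of (E1). Hence $\log N_{[\,]}(\varepsilon)=O(1/\varepsilon)$, and (E2) applies.

\emph{Expansions.} Split $\Pn$ as $(\Pn-P)+P$. The increment of $f$ between $(\theta_\ast,u_\ast)$ and $(\theta,u)$ has $L_2(P)$-norm $O(\Delta)$, so $\Pn-P$ contributes $o_p(n^{-1/2})$ to it. The first-order Taylor remainder of $f$ is at most $2\Delta\,\omega(2\Delta)$, where $\omega\le2L$ is the modulus of continuity of its gradient. By dominated convergence, its expectation is $o(\Delta)$. \hfill$\square$

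\begin{lemma} \label{L2}
Suppose that $\theta_\ast$ is interior to $\Theta$, $u_\ast(\tau)<1$ and $PM_\ast\equiv0$. Then $\mathcal K$ has a bounded inverse. If $\rho_n\to0$, then with probability tending to one $\widehat u_\theta$ exists and is continuous in $\theta$ on the ball $|\theta-\theta_\ast|\le\rho_n$. On this ball,
\begin{align}
\widehat u_\theta-u_\ast&=\mathcal K^{-1}\{\Pn M_\ast+m\,(\theta-\theta_\ast)\}+o_p(n^{-1/2}+|\theta-\theta_\ast|),\label{expu}\\
\Pn\psi(\theta,\widehat u_\theta)&=\Pn\mathcal B-\mathcal A(\theta-\theta_\ast)+o_p(n^{-1/2}+|\theta-\theta_\ast|).\label{expU}
\end{align}
Moreover, $\mathcal B$ has mean $P\psi_\ast$ and finite variance.
\end{lemma}

\noindent\underline{Proof of Lemma~\ref{L2}}:\\
\emph{The Volterra bound.} Fix $\bar x\in(u_\ast(\tau),1)$. For $u\in\mathcal U$ with $u\le\bar x$, define $\mathcal K_u$ like $\mathcal K$, with $\ell_x(u_\ast(r),\theta_\ast)$ replaced by
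\[
k(r)=\int_0^1\ell_x\big(u_\ast(r)+a\{u(r)-u_\ast(r)\},\theta_\ast\big)\,da .
\]
Then $\mathcal K_{u_\ast}=\mathcal K$, and $PM_\ast\equiv0$ gives the exact identity
\begin{equation} \label{exact}
PM(\cdot\,;\theta_\ast,u)=-\mathcal K_u(u-u_\ast).
\end{equation}
Separating the cases $t\le A$, $A<t\le Y$ and $Y<t$, we find that for $t>\sigma$,
\[
(\mathcal K_ud)(t)=s(t)d(t)+\int_{(\sigma,t)}d(r)\,\mu(dr),
\]
where
\[
s(t)=P\{I(A<t\le Y)k(t)\},\qquad \mu=P\{k(Y)I(Y\in\cdot)-k(A)I(A\in\cdot)\}.
\]
We have $s\le PL$, and $\mu$ has total variation at most $2PL$. The random variable $\min_{x\le\bar x}\ell_x(x,\theta_\ast)$ is positive, so it exceeds some $a_0>0$ with probability at least $1-r_0/2$. By (C9), $s\ge c:=a_0r_0/2$.

The $j$th power of the operator $d\mapsto s(t)^{-1}\int_{(\sigma,t)}d(r)\,\mu(dr)$ integrates over $r_1>\dots>r_j$, which is one of $j!$ disjoint orderings. Its norm is thus at most $(2PL/c)^j/j!$. The Neumann series converges, and
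\begin{equation} \label{inv}
\|\mathcal K_u^{-1}\|\le c^{-1}\exp(2PL/c)\qquad\text{for all }u\le\bar x .
\end{equation}
The same bound holds on every initial interval $[\sigma,t']$.

\emph{Existence and rate.} Run the recursion (\ref{rec}) until the first failure time $t'$ at which it has no solution below $\bar x$, and set $u=\bar x$ from $t'$ on. If it never stops, set $t'=\tau$. In either case, the resulting $u$ satisfies $|\Pn M(t;\theta,u)|\le1/n$ for $t\le t'$. Replacing $\Pn$ by $P$ costs $O_p(n^{-1/2})$ by Lemma~\ref{L1}, and then replacing $\theta$ by $\theta_\ast$ costs $K|\theta-\theta_\ast|$. Hence (\ref{exact}) and (\ref{inv}) give
\begin{equation} \label{rate}
\sup_{t\le t'}|u(t)-u_\ast(t)|\le O_p(n^{-1/2})+K|\theta-\theta_\ast| .
\end{equation}
A stop would make the left side at least $\bar x-u_\ast(\tau)>0$. So, with probability tending to one, there is no stop for any $\theta$ in the ball. Then $u=\widehat u_\theta$, and it is continuous in $\theta$ by the implicit function theorem applied to (\ref{rec}).

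\emph{Expansions.} Put $u=\widehat u_\theta$ in (\ref{linM}). The left side vanishes, and (\ref{rate}) bounds $\Delta$, so applying $\mathcal K^{-1}$ gives (\ref{expu}). Substitution into (\ref{linpsi}) gives (\ref{expU}). Finally, $M_\ast$ is bounded by a constant, and $\mathcal L$ and $\mathcal K^{-1}$ commute with expectation, by Fubini's theorem and the Neumann series. This proves the last assertion. \hfill$\square$

\bigskip
\noindent\underline{Proof of Theorem~\ref{Thm} (1) and (3)}:\\
\emph{Stage 2.} Fix $(b,\zeta)$, and let $\mathcal A(\zeta)$ and $\mathcal B(b,\zeta)$ be the quantities (\ref{AB}) at $(\theta_\zeta,u_\zeta)$. Since $P\mathcal B(b,\zeta)=0$, (\ref{expU}) shows that the continuous map
\[
\theta\mapsto\theta+\mathcal A(\zeta)^{-1}\Pn\psi(\theta,\widehat u_\theta)
\]
sends the ball $|\theta-\theta_\zeta|\le n^{-1/4}$ into itself with probability tending to one. By Brouwer's theorem, a root exists.

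Next, let $D(\theta,u)=\|PM(\cdot\,;\theta,u)\|+|P\psi(\theta,u)|$, and suppose that $D(\theta_j,u_j)\to0$. By (C1) and Helly's theorem, every subsequence has a further subsequence that converges pointwise in $\Theta\times\mathcal U$. By dominated convergence its limit is a zero of $D$, so (C10) forces $\theta_j\to\theta_\zeta$. By Lemma~\ref{L1}, $D=O_p(n^{-1/2})$ uniformly over all solutions of (\ref{EE}). Thus $\widehat\theta(b,\zeta)\stackrel{p}{\to}\theta_\zeta$ for any choice of root.

We may now evaluate (\ref{expU}) at $\widehat\theta(b,\zeta)$. Since $\mathcal A(\zeta)$ is nonsingular, this first gives $\widehat\theta(b,\zeta)-\theta_\zeta=O_p(n^{-1/2})$. After averaging over $b$, it then gives
\begin{equation} \label{grid}
\widehat\theta(\zeta)-\theta_\zeta=\Pn\mathbf B(\zeta)+o_p(n^{-1/2}),\qquad
\mathbf B(\zeta)=\frac1B\sum_{b=1}^B\mathcal A(\zeta)^{-1}\mathcal B(b,\zeta).
\end{equation}

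\emph{Stage 3.} An argument $\mathcal Z$ indicates stacking over the grid. Put $\mathcal C=\dot\varphi(\mathcal Z,\Gamma)$, $\mathcal D=\mathcal C^\top\mathcal C$ and $e=\widehat\theta(\mathcal Z)-\varphi(\mathcal Z,\Gamma)$. Any $\Gamma'$ that fits at least as well as $\Gamma$ satisfies $|\varphi(\mathcal Z,\Gamma')-\varphi(\mathcal Z,\Gamma)|\le2|e|$. By (C7)(iii), all such $\Gamma'$ lie in a closed ball about $\Gamma$ whose radius tends to zero with $e$. For small $e$, a minimizer $\widehat\Gamma$ therefore exists, and its normal equations read
\[
\{\mathcal D+o(1)\}(\widehat\Gamma-\Gamma)=\{\mathcal C+o(1)\}^\top e .
\]
It follows that
\begin{equation} \label{LS}
\varphi(-1,\widehat\Gamma)-\varphi(-1,\Gamma)=we+o(|e|),\qquad w=\dot\varphi(-1,\Gamma)\,\mathcal D^{-1}\mathcal C^\top .
\end{equation}
This argument is deterministic, and by compactness it is uniform over $\Gamma$ in any compact subset of the domain. Combining (\ref{grid}), (\ref{LS}) and (C7)(i),
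\begin{equation} \label{final}
\widehat\theta_{SIMEX}-\theta_0=\Pn\{w\mathbf B(\mathcal Z)\}+o_p(n^{-1/2}).
\end{equation}
The central limit theorem gives (3), and hence (1), with
\begin{equation} \label{Q}
\mathcal Q=\mathcal D^{-1}\mathcal C^\top\operatorname{cov}\{\mathbf B(\mathcal Z)\}\,\mathcal C\,\mathcal D^{-1}.
\end{equation}

\bigskip
\noindent\underline{Proof of Theorem~\ref{Thm} (2) and (4)}:\\
The recursion up to $t_1$ does not involve later times, and $0<u^0_\zeta(t_0)\le u^0_\zeta(t_1)<1$ by (C7)(ii). Thus the existence statement of Lemma~\ref{L2} and (\ref{expu}) apply on $[\sigma,t_1]$, with $(\theta_\ast,u_\ast)=(\theta_0,u^0_\zeta)$ and $\theta=\widehat\theta_{SIMEX}$. The function $h$ is continuously differentiable on $(0,1)$. Using (\ref{final}), we obtain, uniformly on $J$,
\[
\widehat H(t;b,\zeta)-h(u^0_\zeta(t))=\Pn\mathcal T(t;b,\zeta)+o_p(n^{-1/2}),
\]
where, with $\mathcal K$, $M_\ast$ and $m$ taken at $(\theta_0,u^0_\zeta)$,
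\[
\mathcal T(t;b,\zeta)=h'(u^0_\zeta(t))\,\big[\mathcal K^{-1}\{M_\ast+m\,w\mathbf B(\mathcal Z)\}\big](t).
\]
Let $w_H(t)$ be the analogue of $w$ for $\varphi_H$ at $\Gamma_H(t)$; it is bounded on $J$. The uniform version of (\ref{LS}) and (C7)(ii) yield
\begin{equation} \label{Hinf}
\begin{gathered}
\widehat H_{SIMEX}(t)-H_0(t)=\Pn\mathcal H(t)+o_p(n^{-1/2}),\\
\mathcal H(t)=w_H(t)\,\frac1B\sum_{b=1}^B\mathcal T(t;b,\mathcal Z).
\end{gathered}
\end{equation}
The process $\sqrt n\,\Pn\mathcal H$ is the image, under a fixed bounded linear map, of $\sqrt n\,\Pn\mathbf B(\mathcal Z)$ and the finitely many centered processes $\sqrt n\,\Pn M_\ast$ indexed by $(b,\zeta)$. These converge jointly to a tight Gaussian limit, because a finite union of Donsker classes is Donsker. The continuous mapping theorem gives weak convergence in $\ell^\infty(J)$. Each $\mathcal H(t)$ is centered and square integrable, so the limiting covariance is $P\{\mathcal H(t)\mathcal H(s)\}$. This proves (4), and hence (2). \hfill$\square$

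\end{document}
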